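# Confidence ellipsoids for regression coefficients in a mixture with linearly dependent concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression in a finite mixture with known concentrations and unknown, component-specific distributions of regressors and errors. Existing nonparametric confidence ellipsoids require a nondegenerate Gram matrix of the concentrations. For absolutely continuous regressors we replace this requirement by a sharp one. If the slopes are distinct, the concentrations need only be non-negligible and pairwise different, and they may be constant. We construct ellipsoids with exact asymptotic level and diameter of order $n^{-1/2}$. For the slopes no moments are needed, and there are confidence sets of the same order that are valid for every sample size.

## 1 Introduction

Suppose that a sample comes from $M$ subpopulations, each with its own linear regression. For the $j$-th subject we know only the vector $p_j=(p_j^1,\dots,p_j^M)^T$ of probabilities (concentrations) of belonging to them. We seek confidence sets for the coefficients of a given component without parametric assumptions on the distributions.

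Miroshnichenko and Maiboroda [14] built such sets from the weighted least squares (LS) estimator of [8]. Their Theorem 4 gives the asymptotic level of the LS-ellipsoid when regressors and errors have four moments, certain averages of the concentrations converge, and

$$\liminf_{n\to\infty}\det\Gamma_n>0,\qquad \Gamma_n=\frac1n\sum_{j=1}^np_jp_j^T.\tag{1}$$

Their Theorem 5 treats normal components, with a starting estimator computed from the same weights. Condition (1) is retained in the later jackknife methods [11, 12]. Nondegeneracy of $\Gamma_n$ also underlies the adaptive and efficient estimators of [3, 9]. The mean square of the LS weights for component $k$ is $(\Gamma_n^{-1})_{kk}$, so the ellipsoid can inflate without bound as $\Gamma_n$ degenerates. It is undefined when $\Gamma_n$ is singular.

For constant concentrations and regressors independent of the component, identifiability with unknown errors was proved in [6, 10]. Asymptotic normality is obtained in [10] for errors of a common compactly supported shape, under an assumption on the convergence of the EM-algorithm. Mixing weights that depend on the regressors are allowed in [5] for normal errors. They are also allowed in the identification results of [7] for nonparametric regression functions, under additional conditions on the errors.

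We show that independence of errors and regressors can do most of the work of (1), for any $M$ and arbitrary error distributions.

- For the slopes there is a confidence set that is valid for every $n$, all concentrations and all distributions. Its diameter is $O_P(n^{-1/2})$ under conditions (A1)–(A3) below, which allow $\Gamma_n$ to have rank one (Theorem 2).
- Under these conditions there are ellipsoids of exact asymptotic level and diameter of order $n^{-1/2}$ (Theorem 3). They include the intercepts if the errors have an exponential moment. Finite error variances suffice under a further condition (A4), which is weaker than (1). The regressors never need moments.
- None of (A2), (A3), (A4) can be dropped if the level is to hold uniformly (Theorem 4).

We use minimum distance estimation [15], a concentration bound for kernel means [4, 13], conditional characteristic functions as in [7], elimination of an unknown distribution by projection [2], and exponential instruments [1]. One-step estimation and two-point lower bounds are classical. The main new steps are Lemmas 1 and 3.

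Section 2 describes the model. Sections 3 and 4 introduce a pilot estimator and the estimating equations. Section 5 constructs the final estimator and its normalizing matrix. The confidence sets are in Section 6, the lower bounds in Section 7, and concluding remarks in Section 8.

## 2 The model

The observations $\xi_j=(X_j,Y_j)\in\mathbb R^d\times\mathbb R$ are independent. The $j$-th one comes from component $m$ with known probability $p_j^m$, which may depend on $n$. In component $m$ the regressor $X$ has distribution $H_m$, and $Y-X^Tb^m$ is independent of $X$ with distribution $G_m$.

The constant regressor is not included in $X$, so $b^m$ is the vector of *slopes*. If $G_m$ has a mean, this mean is the *intercept* $b_0^m$. Put $b=(b^1,\dots,b^M)$.

Let $\Theta$ be the set of all $\vartheta=(b^m,H_m,G_m)_{m\le M}$, with the weak topology on distributions. Let $F(\vartheta)=(F_1,\dots,F_M)^T$ be the component distributions of $(X,Y)$. The true $\vartheta$ does not depend on $n$. We write $g_m$ for the characteristic function of $G_m$, and put $H=\sum_mH_m$ and $h_m=dH_m/dH$.

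Divide the components into *classes* $S_1,\dots,S_r$ of equal slopes. Put $p(S)=\sum_{m\in S}p^m$, and let $\Gamma_n[S]$ denote a principal submatrix. We use the following assumptions.

**(A1)** No $H_m$ is concentrated on an affine hyperplane. Either all $H_m$ have Lebesgue densities, or (1) holds.

**(A2)** $\liminf_n\det\Gamma_n[S_q]>0$ for $q=1,\dots,r$.

**(A3)** For every ordered partition $(S'_1,\dots,S'_r)\ne(S_1,\dots,S_r)$ of $\{1,\dots,M\}$, with empty parts allowed,
$$\liminf_n\frac1n\sum_{j=1}^n\sum_{q=1}^r\big(p_j(S_q)-p_j(S_q')\big)^2>0.$$

**(A4)** $\liminf_n\det\big(\Gamma_{n;lm}\int h_lh_m\,dH\big)_{l,m=1}^M>0$.

**Note.** Condition (1) implies (A2) and (A3). If all slopes are different, (A2) and (A3) together are equivalent to
$$\liminf_n\frac1n\sum_jp_j^m>0,\qquad \liminf_n\frac1n\sum_j(p_j^l-p_j^m)^2>0\quad(l\ne m).$$
By Schur's inequality for entrywise products, (A4) follows from (1). It also follows from (A2) if $H_1,\dots,H_M$ are linearly independent, for example if they are different normal distributions.

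Let $Q_n$ be the empirical distribution of $p_1,\dots,p_n$. The simplex is compact, so it suffices to prove our asymptotic statements along subsequences on which $Q_n$ converges weakly to some $Q$. **We assume this convergence in the asymptotic statements of Sections 3–5.** Put $\Gamma=\int pp^TdQ$. For $v\in\mathbb C^M$,

$$\Gamma v=0\iff p^Tv=0\ \text{ for all }p\in\operatorname{supp}Q.\tag{2}$$

Functions of $(p,x)$ are identified if they agree $Q\otimes H$-a.e. Thus (A2) says that the functions $p^m$ within each class are linearly independent, and (A4) says that all the functions $p^mh_m(x)$ are. Constants $C$ may depend on $\vartheta$ and $Q$.

## 3 Minimum distance estimator

Let $\Lambda$ be the distribution of independent $s\in\mathbb R^d$ and $t\in\mathbb R$, where $s$ has independent standard Cauchy coordinates. The distribution of $t$ is an equal mixture of the standard Cauchy distribution and a discrete distribution charging every rational. For a vector $\mu=(\mu_1,\dots,\mu_M)^T$ of finite signed measures put
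$$\hat\mu_l(s,t)=\int e^{i(s^Tx+ty)}d\mu_l,\qquad \|\mu\|^2=\sum_l\int|\hat\mu_l|^2d\Lambda .$$
For $\vartheta'\in\Theta$ define
$$d_n(\vartheta')=\Big\|\frac1n\sum_jp_j\delta_{\xi_j}-\Gamma_nF(\vartheta')\Big\|.$$

The terms $p_j\delta_{\xi_j}$ have norm at most 1, and their average has mean $\Gamma_nF(\vartheta)$. Hence $\mathsf E\,d_n(\vartheta)^2\le1/n$. Changing one observation changes $d_n(\vartheta)$ by at most $2/n$, so the bounded differences inequality [13] gives $\mathsf P\{d_n(\vartheta)-\mathsf Ed_n(\vartheta)\ge u\}\le e^{-nu^2/2}$. Therefore, without any assumptions,

$$\mathsf P\{d_n(\vartheta)\ge c_\delta/\sqrt n\}\le\delta,\qquad c_\delta=1+\sqrt{2\ln(1/\delta)}.\tag{3}$$

The pilot estimator $\tilde\vartheta$ is the first element of a fixed countable dense subset of $\Theta$ with $d_n(\tilde\vartheta)<\inf_\Theta d_n+n^{-1/2}$. By (3),

$$\|\Gamma_n(F(\tilde\vartheta)-F(\vartheta))\|=O_P(n^{-1/2}).\tag{4}$$

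The next lemma takes the place of the inversion of $\Gamma_n$.

**Lemma 1.** *Assume that $H$ has a density. Let $c_1,\dots,c_L\in\mathbb R^d$ be distinct, and let $E_1,\dots,E_L$ be finite-dimensional spaces of measurable complex functions of $(p,x)$. Then, for all $z\in\mathbb C$ outside a locally finite set,*
$$\sum_qf_q\,e^{zc_q^Tx}=0,\quad f_q\in E_q\qquad\Longrightarrow\qquad f_1=\dots=f_L=0 .$$

*Proof.* List bases of the spaces as $u_1,\dots,u_K$, with $u_k$ in the basis of $E_{q(k)}$. Let $\lambda$ have density $e^{-|x|^2}/(1+\sum_k|u_k|^2)$ with respect to $Q\otimes H$. For $K$ points $\zeta_j$ with $x$-coordinates $x_j$, put
$$D(z;\zeta)=\det\big(u_k(\zeta_j)\,e^{zc_{q(k)}^Tx_j}\big)_{j,k=1}^K .$$
The map $z\mapsto D(z;\cdot)$ is entire with values in $L^2(\lambda^{\otimes K})$. It vanishes at every $z$ where the implication fails. So it suffices to show that it is not identically zero.

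Expand the determinant over permutations $\pi$. All $\pi$ with $q\circ\pi=q$ give the same exponential $\exp(z\sum_jc_{q(j)}^Tx_j)$. Its total coefficient is
$$\prod_{q}\det\big(u_k(\zeta_j)\big)_{q(j)=q(k)=q}.$$
The integral of the squared modulus of each factor is a positive multiple of the Gram determinant of a basis. The factors depend on different points, so their product is nonzero on a set of positive measure.

For any other $\pi$, the exponent differs from this one by $z$ times a nonzero linear form in $(x_1,\dots,x_K)$. This form is nonzero a.e., because $H$ has a density. Exponentials in $z$ with different exponents are linearly independent. Hence $D(\cdot;\zeta)\not\equiv0$ on a set of $\zeta$ of positive measure. ∎

Under (A1) and (A2) it follows that

$$p^mh_m(x)e^{zx^Tb^m},\ m\le M,\ \text{ are linearly independent for $z$ outside a locally finite set.}\tag{5}$$

Indeed, this holds for all $z$ if $\Gamma$ is nonsingular. Otherwise Lemma 1 separates the classes, and (A2) separates the components within a class.

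**Lemma 2.** *Assume (A1)–(A3). If $\vartheta_n\in\Theta$ and $\|\Gamma_n(F(\vartheta_n)-F(\vartheta))\|\to0$, then $\vartheta_n\to\vartheta$.*

*Proof.* 1. We first show relative compactness. The hypothesis also holds with $\Gamma$ in place of $\Gamma_n$. The column sums of $\Gamma$ are $\bar p^m=\int p^mdQ>0$. So the characteristic functions of $\sum_m\bar p^mF_m(\vartheta_n)$ converge locally in Lebesgue measure to that of $\sum_m\bar p^mF_m$. By the truncation inequality for characteristic functions, all sequences $F_m(\vartheta_n)$ are tight. Pass to a subsequence with $F_m(\vartheta_n)\to F'_m$. Then $\Gamma F'=\Gamma F$.

Let $H_m'$ be the $x$-marginal of $F_m'$. If $\Gamma$ is nonsingular, then $H_m'=H_m$. Otherwise $H'_m\le H/\bar p^m$ has a density. In neither case is $H_m'$ concentrated on a hyperplane.

Suppose that $|b_n^m|\to\infty$ and $b_n^m/|b_n^m|\to v$ along a subsequence. Under $F_m(\vartheta_n)$, independence gives $|\mathsf Ee^{itY}|\le|\mathsf Ee^{itX^Tb^m_n}|$. Take $t=u/|b_n^m|$. The left side tends to 1 by tightness, so $|\int e^{iuv^Tx}dH_m'|=1$ for all $u$, a contradiction. Thus the slopes are bounded, and along a further subsequence $\vartheta_n\to\vartheta'\in\Theta$ with $F(\vartheta')=F'$.

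2. We show that $\vartheta'=\vartheta$. Put $h'_m=dH'_m/dH$. By (2), for every real $t$,
$$\sum_mp^mh_m(x)g_m(t)e^{itx^Tb^m}=\sum_mp^mh'_m(x)g'_m(t)e^{itx^Tb'^m},$$
where $g_m'$ is the characteristic function of $G_m'$.

If $\Gamma$ is nonsingular, the sums agree term by term. Taking $t=0$ gives $h'_m=h_m$. Small $t$ then show that $x^T(b^m-b'^m)$ is $H_m$-a.e. constant. Hence $b'^m=b^m$ and $G_m'=G_m$.

If $\Gamma$ is singular, apply Lemma 1 with every $E_q$ spanned by all $p^mh_m$ and $p^mh'_m$. For each $c\in\mathbb R^d$ we get
$$\sum_{m:\,b^m=c}p^mh_mg_m(t)=\sum_{m:\,b'^m=c}p^mh'_mg'_m(t),$$
first outside a locally finite set of $t$, and then for all $t$ by continuity. Put $t=0$ and integrate over $x$. The two sets of components have the same total concentration $Q$-a.e. Since $\bar p^m>0$, every $b'^m$ is one of the true slopes, and (A3) gives $b'=b$. Now (A2) gives $h_mg_m(t)=h'_mg'_m(t)$ for all $m$ and $t$. So $\vartheta'=\vartheta$. ∎

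## 4 Estimating equations

Fix a list $T=(t_0,\dots,t_N)$ of distinct rationals with $g_m(t_0)\ne0$ for all $m$. Put
$$\gamma_m(t)=g_m(t)/g_m(t_0),\qquad \eta_m(x)=g_m(t_0)h_m(x).$$
Let $\theta=\theta(\vartheta)$ be the real vector formed by all $b^m$ and the real and imaginary parts of all $\gamma_m(t_1),\dots,\gamma_m(t_N)$.

Let $Z(p,y)$ be the vector with entries $p^le^{ity}$, indexed by $l\le M$ and $t\in T$. Let $\Phi(x;\theta)$ be the matrix with the entry $\Gamma_{n;lm}\gamma_m(t)e^{itx^Tb^m}$ in row $(l,t)$ and column $m$. Then

$$\frac1n\sum_j\mathsf E[Z(p_j,Y_j);X_j\in dx]=\Phi(x;\theta)\,\eta(x)\,H(dx).\tag{6}$$

The distributions of the regressors only determine the coefficients of the $M$ columns of $\Phi$, so they can be projected out. Put
$$\Delta=\det(\Phi^*\Phi),\qquad A=\operatorname{adj}(\Phi^*\Phi)\,\Phi^*,\qquad \Pi=\Delta I-\Phi A.$$
Then $A\Phi=\Delta I$ and $\Pi\Phi=0$. With $w_x(s)=\exp(is^Tx-|x|^2)$, define
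$$f(p,x,y;\theta)=w_x\,\Pi(x;\theta)Z(p,y),\qquad \Psi_n(\theta)=\frac1n\sum_jf(p_j,\xi_j;\theta).$$
These are vector functions of $s$. We regard them as elements of $L^2$ of the standard normal distribution, viewed as a real Hilbert space. Locally uniformly in $\theta$, the function $f$ and its first two derivatives in $\theta$ are bounded. By (6),

$$\mathsf E_{\vartheta'}\Psi_n(\theta(\vartheta'))=0\quad\text{whenever $\theta(\vartheta')$ is defined.}\tag{7}$$

In limiting expressions, $\Gamma_n$ is replaced by $\Gamma$. Differentiating $\Pi\Phi=0$, we see that the expected derivative of $\Psi_n$ at the true $\theta$ converges to the linear map
$$J\dot\theta=-\int w_x\,\Pi\,\dot\Phi\,\eta\,dH,$$
where $\dot\Phi$ is the derivative of $\Phi$ in the direction $\dot\theta$. Call $T$ *regular* if $J$ is injective.

**Lemma 3.** *Under (A1) and (A2) there is a regular list $T$ with $\Delta>0$ $H$-a.e. If (A4) also holds, one can take $t_0=0$.*

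*Proof.* Let $\mathcal T$ be the set of rationals $t$ such that all $g_m(t)\neq0$ and the functions in (5) are independent at $z=it$. It contains all but finitely many rationals of a neighborhood of 0, and it contains 0 under (A4). Enumerate it as $t_0,t_1,\dots$, starting with 0 if possible. Put $T_N=(t_0,\dots,t_N)$.

1. We show that $\Delta>0$ a.e. for $N\ge M$. If $\Gamma$ is nonsingular, the rows of $\Phi$ with $t=t_0$ already form a nonsingular matrix.

Otherwise let $c_q$ be the slope of class $S_q$. Choose $v\in\mathbb R^d$ and number the classes so that $v^Tc_1<\dots<v^Tc_r$. Take $s_1<\dots<s_r$ from $T_M$, and consider the minor of $\Phi$ with rows $(l,s_q)$, where $l\in S_q$ and $q\le r$. On the line $x=uv$ it is a trigonometric sum in $u$. By the rearrangement inequality, its largest frequency comes exactly from the permutations that preserve the classes. The coefficient of this frequency is
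$$\pm\prod_q\Big(\det\Gamma[S_q]\prod_{m\in S_q}\gamma_m(s_q)\Big)\neq0 .$$
So the minor is a nonzero real-analytic function of $x$, and its zero set is Lebesgue null.

2. Let $N\ge M$. Write $\dot\theta=(\tau_m,\dot\gamma_m(t))$, where $\tau_m$ is the direction of $b^m$ and $\dot\gamma_m(t_0)=0$. By uniqueness of Fourier transforms, $J\dot\theta=0$ means $\Pi\dot\Phi\eta=0$ a.e. By step 1, this means $\dot\Phi\eta+\Phi u=0$ for some measurable $u:\mathbb R^d\to\mathbb C^M$. By (2), this is the system

$$\sum_mp^me^{itx^Tb^m}\Big[u_m(x)\gamma_m(t)+\eta_m(x)\big(\dot\gamma_m(t)+it\,\tau_m^Tx\,\gamma_m(t)\big)\Big]=0,\qquad t\in T_N.\tag{8}$$

By step 1, $u$ is determined by the part of $\dot\theta$ corresponding to $T_M$. If this part is zero, then $u=0$ and $\tau=0$, and the definition of $\mathcal T$ gives $\dot\theta=0$. Thus restriction to $T_M$ identifies the kernels for $N=M,M+1,\dots$ with a decreasing sequence of subspaces of one finite-dimensional space.

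3. Suppose that none of the kernels is trivial. Then these subspaces have a common nonzero element. So there is a nonzero solution of (8) for all $t\in\mathcal T$, with $u$ and $\tau$ independent of $t$.

Each square bracket in (8) then vanishes a.e. for all $t\in\mathcal T$ outside a locally finite set. This is immediate if $\Gamma$ is nonsingular. Otherwise apply Lemma 1 to the spans of $p^mu_m$, $p^mh_m$ and $p^mh_m\tau_m^Tx$ for $m\in S_q$, and then use (A2).

Divide the $m$-th bracket by $\gamma_m(t)$ and subtract the results for two such values of $t$. It follows that $\tau_m^Tx$ is $H_m$-a.e. constant, so $\tau_m=0$. Consequently $u_m=-\lambda_m\eta_m$ for constants $\lambda_m$. Now (8) and the definition of $\mathcal T$ give $\dot\gamma_m(t)=\lambda_m\gamma_m(t)$ for every $t\in\mathcal T$. Taking $t=t_0$ gives $\lambda_m=0$. So the solution is zero, a contradiction. ∎

**Lemma 4.** *Assume (A1)–(A3), and let $T$ be regular. If $\vartheta_n\in\Theta$ and $\epsilon_n=\|\Gamma_n(F(\vartheta_n)-F(\vartheta))\|\to0$, then $|\theta(\vartheta_n)-\theta|=O(\epsilon_n)$.*

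*Proof.* By Lemma 2, $\theta_n=\theta(\vartheta_n)\to\theta$. Taylor's formula, injectivity of $J$ and (7) give, for large $n$,
$$|\theta_n-\theta|\le C\|\mathsf E_\vartheta\Psi_n(\theta_n)\|=C\|\mathsf E_\vartheta\Psi_n(\theta_n)-\mathsf E_{\vartheta_n}\Psi_n(\theta_n)\|.$$
Put $\mu=\Gamma_n(F(\vartheta)-F(\vartheta_n))$. The function $f$ is linear in $p$, and the entries of $\Pi$ are trigonometric polynomials in $x$. So at a point $s$, each coordinate of the last difference is a combination, with bounded coefficients, of a bounded number of integrals
$$\int e^{-|x|^2}e^{i(s+\omega)^Tx+ity}d\mu_l=\mathsf E\,\hat\mu_l(s+\omega+\zeta,t).$$
Here $\zeta\sim N(0,2I)$, $t\in T$, and $\omega$ is bounded.

The density of $s+\omega+\zeta$ is at most $C(1+|s|)^{2d}$ times the product Cauchy density, and $\Lambda$ charges $t$. By Jensen's inequality, the squared modulus of the integral is at most $C(1+|s|)^{2d}\epsilon_n^2$. It remains to integrate over the normal distribution of $s$. ∎

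## 5 Estimators for the coefficients and the normalizing matrix

Let $\beta$ be the vector of coefficients to be estimated. We consider three settings.

- **(S)** $\beta=b$. No moments are assumed.
- **(V)** $\beta=(b_0^m,b^m)_{m\le M}$, all $G_m$ have finite variances, and (A4) holds.
- **(E)** $\beta=(b_0^m,b^m)_{m\le M}$, and $\int e^{2\rho_0|u|}G_m(du)<\infty$ for all $m$ and a known $\rho_0>0$.

For an injective linear map $J$ put $J^+=(J^*J)^{-1}J^*$. Given $T$, let $\tilde\theta=\theta(\tilde\vartheta)$ and $\hat J=\partial_\theta\Psi_n(\tilde\theta)$. The slopes are estimated by the corresponding coordinates of
$$\hat\theta=\tilde\theta-\hat J^+\Psi_n(\tilde\theta).$$

For the intercepts we use a second estimating function. In setting (V), take $t_0=0$ and
$$f^\circ=w_x\big(\Delta\,y\,p-\Gamma_n\operatorname{diag}(a_m+x^Tb^m)AZ\big),\qquad a\in\mathbb R^M.$$
In setting (E), choose $0<\rho\le\rho_0$, and for each $z$ on the circle $|z|=\rho$ take
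$$f^\circ=w_x\big(\Delta\,e^{zy}p-\Gamma_n\operatorname{diag}(a_me^{zx^Tb^m})AZ\big),\qquad a\in\mathbb C^M.$$
Let $\Psi_n^\circ(\theta,a)$ be the sample mean of $f^\circ$. By (6) and $A\Phi=\Delta I$, its expectation vanishes at the true $\theta$ and
$$a_m=b_0^m\ \text{ in (V)},\qquad a_m=a_m(z)=\frac1{g_m(t_0)}\int e^{zu}G_m(du)\ \text{ in (E)}.$$
The function $\Psi_n^\circ$ is affine in $a$. Let $\hat a$ minimize $\|\Psi_n^\circ(\hat\theta,a)\|$. In (V) put $\hat b_0^m=\hat a_m$. In (E) put

$$\hat b_0^m=\operatorname{Re}\frac{\oint\hat a_m(z)z^{-2}dz}{\oint\hat a_m(z)z^{-1}dz}.\tag{9}$$

By Cauchy's formula, the same expression with $a$ in place of $\hat a$ equals $b_0^m$.

Let $J_a$ and $J_\theta$ be the limits of the expected derivatives of $\Psi_n^\circ$ at the true values. Define the influence functions

$$\psi^\theta=-J^+f,\qquad \psi^a=-J_a^+(f^\circ+J_\theta\psi^\theta).\tag{10}$$

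In (E), linearization of (9) gives the influence function
$$\operatorname{Re}\frac{\oint(z^{-2}-b_0^mz^{-1})\psi_m^a\,dz}{\oint a_mz^{-1}dz}$$
for $b_0^m$. Let $\psi$ collect the influence functions of the coordinates of $\beta$. Let $\hat\psi$ be its plug-in version, computed from $\Gamma_n$, the estimates and the empirical derivatives.

It remains to choose $T$ and $\rho$ from the data. Enumerate all choices, with $\rho$ rational, by $\nu=1,2,\dots$. Let $\hat\sigma_\nu$ be $1/\nu$ times the minimum of the following numbers:

1. the values $|\tilde g_m(t_0)|$, where $\tilde g_m$ are the characteristic functions given by $\tilde\vartheta$;
2. the smallest singular value of $\hat J$;
3. in (V) and (E), the smallest singular value of $\partial_a\Psi_n^\circ$ at $\tilde\theta$, minimized over the circle in (E).

Put $\hat\sigma_\nu=0$ if $\tilde\theta$ is undefined. Let $\hat\omega_\nu$ be weights with sum 1, proportional to $(\hat\sigma_\nu-\frac12\max_{\nu'}\hat\sigma_{\nu'})_+$. Only finitely many are positive. Define
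$$\hat\beta=\sum_\nu\hat\omega_\nu\hat\beta_\nu,\qquad \hat\psi=\sum_\nu\hat\omega_\nu\hat\psi_\nu.$$
Finally, let $\hat e_j$ be the residuals of the least squares regression of $\hat\psi(p_j,\xi_j)$ on the products $p_j^lp_j^m$, $l,m\le M$, and put
$$\hat V_n=\frac1n\sum_j\hat e_j\hat e_j^T .$$

**Theorem 1.** *Assume that*

1. *(A1)–(A3) hold and $Q_n\to Q$;*
2. *the estimator is constructed for one of the settings (S), (V), (E), and the assumptions of that setting hold;*
3. *no $G_m$ is purely atomic.*

*Then there is a positive definite matrix $V$ such that $\sqrt n(\hat\beta-\beta)\xrightarrow{W}N(0,V)$ and $\hat V_n\xrightarrow{P}V$.*

*Proof.* 1. *Bounds.* In the three settings let $R(x,y)$ equal, respectively,
$$1,\qquad 1+e^{-|x|^2/2}|y|,\qquad 1+e^{-|x|^2/2+\rho_0|y|}.$$
It is square integrable under every $F_m$. For fixed $\nu$, the functions $f$, $f^\circ$ and their first two derivatives in $(\theta,a,\Gamma_n)$ are bounded by $CR$, locally uniformly in these arguments.

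By Chebyshev's inequality, $\Psi_n$ and $\Psi_n^\circ$ are $O_P(n^{-1/2})$ at the true values. Likewise, the empirical derivatives at consistent estimates converge to $J$, $J_a$, $J_\theta$. In (E), statements about functions of $z$ are meant in $L^2$ of the circle. The convergence to $J_a$ is also uniform in $z$, because $\partial_af^\circ$ is bounded and uniformly Lipschitz in $z$.

2. *The weights.* Define $\sigma_\nu$ like $\hat\sigma_\nu$, using $g_m$, $J$ and $J_a$. By (4) and Lemma 2, $\tilde\vartheta\to\vartheta$ in probability. So $\hat\sigma_\nu\to\sigma_\nu$ for each $\nu$, including those with some $g_m(t_0)=0$. The convergence is uniform in $\nu$, since both numbers are at most $1/\nu$.

Take $T$ from Lemma 3. With $z=0$ in setting (V), we have
$$J_a\dot a=-\int w_x\,\Delta\,\Gamma\operatorname{diag}(\dot a_me^{zx^Tb^m})\,\eta\,dH .$$
As $\Delta>0$ a.e., this map is injective whenever the functions in (5) are independent. In (V) this is (A4). In (E) it holds on the whole circle for all but finitely many $\rho\le\rho_0$, and $J_a$ is continuous in $z$.

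Hence $\max_\nu\sigma_\nu>0$ in all three settings. The weights converge in probability to constants $\omega_\nu$. With probability tending to one, they are supported on the finite set $\{\nu:\sigma_\nu\ge\frac13\max_{\nu'}\sigma_{\nu'}\}$.

3. *Asymptotic normality.* Fix $\nu$ in this set. By (4) and Lemma 4, $\tilde\theta-\theta=O_P(n^{-1/2})$. Taylor's formula gives
$$\hat\theta-\theta=-J^+\Psi_n(\theta)+o_P(n^{-1/2}).$$
Since $\Psi_n^\circ$ is affine in $a$, it also gives
$$\hat a-a=-J_a^+\big(\Psi_n^\circ(\theta,a)+J_\theta(\hat\theta-\theta)\big)+o_P(n^{-1/2}).$$
The sample means here have expectation zero, so their terms can be centered individually. After centering, replacing $\Gamma_n$ by $\Gamma$ changes them by $o_P(n^{-1/2})$, by step 1.

Put $\psi=\sum_\nu\omega_\nu\psi_\nu$ and $e_j=\psi(p_j,\xi_j)-\mathsf E\psi(p_j,\xi_j)$. We obtain
$$\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_je_j+o_P(1).$$
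The bound $|\psi|\le CR$ implies the Lindeberg condition. The limit covariance is $V=\int\operatorname{Cov}_p\psi(p,\xi)\,Q(dp)$, where $\operatorname{Cov}_p$ is taken under $\sum_mp^mF_m$.

4. *Consistency of $\hat V_n$.* By step 1, $|\hat\psi-\psi|\le o_P(1)R$. Taking residuals is a contraction, so we may replace $\hat\psi$ by $\psi$. This function is linear in $p$. Hence $\mathsf E\psi(p_j,\xi_j)$ is a quadratic form in $p_j$, which the regression removes exactly.

The projection of $(e_1,\dots,e_n)$ on a nonrandom space of dimension at most $M^2$ has expected squared length $O(1)$. Thus $\hat V_n=n^{-1}\sum_je_je_j^T+o_P(1)$. This tends to $V$ by the law of large numbers for uniformly integrable arrays.

5. *Nonsingularity.* In component $m$ replace $Y$ by $Y+\epsilon(\tau_m^0+\tau_m^TX)$. This path stays in the model, and its derivative $\dot\beta$ can be any vector. Put
$$\mathcal D\varphi=\sum_m\iint p^m(\tau_m^0+\tau_m^Tx)\,\partial_y\varphi\,dF_m\,dQ .$$
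The limiting expectations of $f$ and $f^\circ$, taken at the current parameter values, vanish along the path. Differentiation at $\epsilon=0$ gives
$$J\dot\theta+\mathcal Df=0,\qquad J_\theta\dot\theta+J_a\dot a+\mathcal Df^\circ=0 .$$
By (10), $\mathcal D\psi^\theta=\dot\theta$ and $\mathcal D\psi^a=\dot a$. Therefore $\mathcal D\psi=\dot\beta$.

Suppose that $v^TVv=0$. For $Q$-a.e. $p$ and each $m$ with $p^m>0$, the function $v^T\psi(p,\cdot)$ is $F_m$-a.e. constant. By assumption 3, for $H_m$-a.e. $x$ it is constant on an uncountable set of $y$. It is real-analytic in $y$, so its derivative in $y$ vanishes. Hence $v^T\dot\beta=\mathcal D(v^T\psi)=0$ for every $\dot\beta$, and $v=0$. ∎

## 6 Confidence ellipsoids

We begin with a set whose validity needs no asymptotics. Let $B_\alpha^{MD}$ be the set of slope vectors $b'$ of all $\vartheta'\in\Theta$ with $d_n(\vartheta')<c_\alpha/\sqrt n$.

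**Theorem 2.**

1. *For every $n$, all concentrations and every $\vartheta\in\Theta$, we have $\mathsf P\{b\notin B_\alpha^{MD}\}\le\alpha$.*
2. *Under (A1)–(A3), $\operatorname{diam}B_\alpha^{MD}=O_P(n^{-1/2})$.*

*Proof.* The first statement follows from (3). For the second, we may assume that $Q_n\to Q$. With probability at least $1-\delta$, every $\vartheta'$ in the definition of $B_\alpha^{MD}$ satisfies
$$\|\Gamma_n(F(\vartheta')-F(\vartheta))\|\le(c_\alpha+c_\delta)/\sqrt n.$$
By Lemmas 3 and 4, the supremum of $|b'-b|$ over this nonrandom set is $O(n^{-1/2})$. ∎

The smallest ball containing the projection of $B_\alpha^{MD}$ on the coordinates $b^k$ inherits both properties.

Now let $\beta^k$ be the part of $\beta$ belonging to component $k$. Its dimension $d'$ is $d$ in setting (S) and $d+1$ in (V) and (E). Let $\hat\beta^k$ and $\hat V_n^k$ be the corresponding parts of $\hat\beta$ and $\hat V_n$. Define
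$$B_\alpha=\big\{u\in\mathbb R^{d'}:\ n(u-\hat\beta^k)^T(\hat V_n^k)^{-1}(u-\hat\beta^k)\le \chi^2_{d'}(1-\alpha)\big\},$$
where $\chi^2_{d'}(1-\alpha)$ is the chi-square quantile. Put $B_\alpha=\mathbb R^{d'}$ if any step of the construction is undefined.

**Theorem 3.** *Assume (A1)–(A3) and assumptions 2 and 3 of Theorem 1. The concentrations need not converge in any sense. Then*
$$\lim_{n\to\infty}\mathsf P\{\beta^k\notin B_\alpha\}=\alpha,$$
*and all semiaxes of $B_\alpha$ are of exact order $n^{-1/2}$ in probability.*

*Proof.* Every subsequence has a further subsequence on which $Q_n$ converges. On it, Theorem 1 shows that $\hat V_n^k$ has a positive definite limit and that the quadratic form at $u=\beta^k$ converges weakly to $\chi^2_{d'}$. Both statements follow. ∎

**Note.** Assumption 3 can always be enforced by adding independent centered normal noise to the responses. This preserves the model, the coefficients and the other assumptions.

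Under (1), conditions (A2)–(A4) hold automatically. Setting (V) then gives the coverage conclusion of [14, Theorem 4] with finite error variances in place of fourth moments of errors and regressors. We do require nondegenerate regressors in every component, whereas [14] requires this only in the $k$-th.

## 7 Necessity of the assumptions

We say that sets $B_n$ have *uniform level $\alpha$* on a family if the upper limit of the supremum of their noncoverage probabilities over the family is at most $\alpha$.

**Theorem 4.** *Assume that $\alpha<1/2$, $Q_n\to Q$, and all $p_j$ lie in the support of $Q$. Consider either of the following situations.*

1. *All $H_m$ and $G_m$ are standard normal, and (A2) or (A3) fails. The sets $B_n$ for $b$ have uniform level $\alpha$ on the family obtained by varying the slopes.*
2. *All $G_m$ are Student distributions with 3 degrees of freedom, all $H_m$ have second moments, and (A4) fails. The sets $B_n$ for $(b_0^1,\dots,b_0^M)$ have uniform level $\alpha$ on the family obtained by replacing $G_m$ with distributions $G_m'\le2G_m$.*

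*Then, for every $K$,*
$$\liminf_{n\to\infty}\mathsf P_\vartheta\{\operatorname{diam}B_n\ge K/\sqrt n\}\ge1-2\alpha .$$

*Proof.* It suffices to find alternatives in the family with two properties. Their coefficients differ from the true ones by an amount of larger order than $n^{-1/2}$, and the $\chi^2$-divergence for the $j$-th observation is $o(1/n)$ uniformly in $j$. The total variation distance between the samples then tends to zero. So $B_n$ contains both values with probability at least $1-2\alpha-o(1)$.

1. If (A3) fails, there is another partition with $p(S_q')=p(S_q)$ on the support of $Q$. Give the components in $S'_q$ the slope of $S_q$. This changes $b$ but not the distribution of the sample.

If (A2) fails, there is a real $v\ne0$ supported on one class with $p_j^Tv=0$ for all $j$. Add $\delta v_m$ to the first coordinate of $b^m$. Let $\varepsilon$ be the regression error in this class, and put $u_m=\delta v_mX^1$. The likelihood ratio in component $m$ is $L_m=\exp(u_m\varepsilon-u_m^2/2)$. Since $\sum_mp_j^mu_m=0$, the Cauchy–Schwarz inequality bounds the divergence by
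$$\max_m\mathsf E(L_m-1-u_m\varepsilon)^2=\max_m\mathsf E\big(e^{u_m^2}-1-u_m^2\big)=O(\delta^4).$$
Take $\delta=n^{-1/3}$.

2. There is a real $v\neq0$ with $|v_m|\le1$ and $\sum_mv_mp_j^mh_m=0$ $H$-a.e. for all $j$. Let $\varphi$ be the Student density, which is of order $|u|^{-4}$ at infinity. Fix a nonzero smooth odd function $\ell$ supported on $1\le|u|\le2$, with $0\le\ell\le1$ on the positive half-line. Put $\varphi_L(u)=\varphi(u)\ell(u/L)$, and let $G'_m$ have density $\varphi+v_m\varphi_L$. For large $L$, the vector of intercepts changes by an amount of exact order $L^{-2}$.

With respect to $H(dx)\,dy$, the density of $\xi_j$ changes by
$$\sum_mv_mp_j^mh_m(x)\varphi_L(y-x^Tb^m)=\sum_mv_mp_j^mh_m(x)\big(\varphi_L(y-x^Tb^m)-\varphi_L(y)\big).$$

If $\max_m|x^Tb^m|\le L/2$, use the right side. The differences are at most $C|x|L^{-5}$ and vanish for $|y|>3L$. For $|y|\le3L$ we have $\varphi(y-x^Tb^m)\ge L^{-4}/C$. So these $x$ contribute at most $CL^{-5}\int|x|^2dH$ to the divergence.

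The other $x$ have $H$-measure $O(L^{-2})$. Using the left side and $\int\varphi_L^2/\varphi=O(L^{-3})$, we see that they also contribute $O(L^{-5})$.

Take $L=n^{2/9}$. The divergence is $O(n^{-10/9})$, and the intercepts change by an amount of order $n^{-4/9}$. ∎

The assumptions on the concentrations in Theorem 4 hold almost surely when the $p_j$ are drawn independently from $Q$. For such designs and given slopes, Theorems 2 and 4 give a characterization. There are uniformly valid confidence sets for $b$ with diameter $O_P(n^{-1/2})$ at all absolutely continuous $H_m$ and all $G_m$ **if and only if** (A2) and (A3) hold.

## 8 Concluding remarks

For absolutely continuous regressors, linear independence of the concentrations is needed only among components with equal slopes. Components with different slopes are separated by the regression structure, and the concentrations are needed only to label them. Intercepts are harder. When (A4) fails, the rate $n^{-1/2}$ is attained under an exponential moment, but a finite variance does not suffice for uniformly valid sets of this size.

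Theorem 3, like the theorems of [14], is pointwise in the distributions. We do not claim that its ellipsoid has the smallest volume, and we have not studied the computation of the nonconvex pilot estimator. The weakest moment condition for the intercepts without (A4), and the case of discrete regressors with singular $\Gamma$, are not settled here.

## References

1. Bierens, H.J.: Consistent model specification tests. *J. Econometrics* **20**, 105–134 (1982)
2. Bonhomme, S.: Functional differencing. *Econometrica* **80**, 1337–1385 (2012)
3. Doronin, O.V.: Adaptive estimation for a semiparametric model of mixture. *Theory Probab. Math. Statist.* **91**, 29–41 (2015)
4. Gretton, A., Borgwardt, K.M., Rasch, M.J., Schölkopf, B., Smola, A.: A kernel two-sample test. *J. Mach. Learn. Res.* **13**, 723–773 (2012)
5. Huang, M., Yao, W.: Mixture of regression models with varying mixing proportions: a semiparametric approach. *J. Amer. Statist. Assoc.* **107**, 711–724 (2012)
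6. Hunter, D.R., Young, D.S.: Semiparametric mixtures of regressions. *J. Nonparametr. Stat.* **24**, 19–38 (2012)
7. Kitamura, Y., Laage, L.: Nonparametric analysis of finite mixtures. arXiv:1811.02727 (2018)
8. Liubashenko, D., Maiboroda, R.: Linear regression by observations from mixture with varying concentrations. *Mod. Stoch. Theory Appl.* **2**, 343–353 (2015)
9. Ma, Y., Wang, Y.: Efficient distribution estimation for data with unobserved sub-population identifiers. *Electron. J. Stat.* **6**, 710–737 (2012)
10. Ma, Y., Wang, S., Xu, L., Yao, W.: Semiparametric mixture regression with unspecified error distributions. arXiv:1811.01117 (2018)
11. Maiboroda, R., Sugakova, O.: Jackknife covariance matrix estimation for observations from mixture. *Mod. Stoch. Theory Appl.* **6** (2019), doi:10.15559/19-VMSTA145
12. Maiboroda, R., Miroshnichenko, V., Sugakova, O.: Jackknife for nonlinear estimating equations. *Mod. Stoch. Theory Appl.* **9** (2022)
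13. McDiarmid, C.: On the method of bounded differences. In: *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press (1989)
14. Miroshnichenko, V., Maiboroda, R.: Confidence ellipsoids for regression coefficients by observations from a mixture. *Mod. Stoch. Theory Appl.* **5**, 225–245 (2018)
15. Wolfowitz, J.: The minimum distance method. *Ann. Math. Statist.* **28**, 75–88 (1957)
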